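# Liouville's Theorem for Stochastic Approximation: Unattainability Without Instability

Claude

*Autonomous unpublished manuscript*

## Summary

We study Robbins–Monro procedures whose differential equation preserves, or does not contract, a volume with a positive $C^1$ density on an open set $U\subset\mathbf R^m$. The noise may be discrete, state dependent and non-Markov. Its bias must vanish and its covariance must approach a positive definite Hölder function of the state, both at a square-summable rate. We also impose conditions on moments, smoothness and step-sizes. On the event that the procedure settles in a compact part of $U$, we prove that all its limit distributions are absolutely continuous. Hence every compact subset of $U$ of zero volume is unattainable, whether or not it is unstable.

Suppose in addition that the volume is preserved and that the flow is ergodic on almost every level of a proper $C^2$ first integral without critical points. Then, on the same event, the limit set is a whole level, and time averages converge in probability to the invariant measure on it. For step-sizes $1/t$ we show that the two square-summability conditions are exact.

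**Key words:** stochastic approximation, unattainability, Dulac function, invariant volume, entropy, absolute continuity, learning in games.

## Contents

1. Motivation and formulation of the question
2. Absolute continuity of limit distributions
3. Limit sets and time averages
4. Exactness of the conditions on the noise
5. Conclusions

## 1 Motivation and formulation of the question

Consider the Robbins–Monro procedure in $\mathbf R^m$

$$X^{t+1}=X^t+\gamma_t\,[g(X^t)+W^t+Z^t],\qquad t\ge1. \tag{1}$$

The state $X^t$ and the bias $W^t$ are adapted to a filtration $\mathcal F_t$. The random noise $Z^t$ is square integrable and $\mathcal F_{t+1}$-measurable, with $\mathbf E(Z^t|\mathcal F_t)=0$ and conditional covariance matrix $S^t$. The associated differential equation is

$$\dot x=g(x). \tag{2}$$

When $g$ has several roots, there are two tasks. One must list the possible limit regimes of (2), and then show that the unwanted ones are *unattainable*, that is, approached with probability zero. For the first task Kaniovski [10] uses, in the plane, Dulac's expression

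$$\operatorname{div}(hg)=\sum_i\frac{\partial}{\partial x_i}[h(x)g_i(x)], \tag{3}$$

whose constant sign rules out cycles and phase polygons. The second task enters his paper as a hypothesis. He notes that the available results verify it only for linearly unstable roots of Markov procedures.

We ask *what (3) says about the second task*. The main case is the one Dulac's criterion leaves out, where (3) vanishes identically. By Liouville's theorem, (2) then preserves the volume $h\,dx$. This happens for Hamiltonian systems and for the replicator dynamics of asymmetric games [8]. The limit set of (1) is known to be internally chain transitive [1], but that allows a centre, any cycle, a closed phase polygon or a resonant torus.

Known unattainability theorems need a direction of repulsion. They cover linearly unstable roots [11, 4, 14, 13] and normally hyperbolic repelling sets [1, 2, 14]. Raimond and Tarrès [14] also treat a root whose distance from the state does not decrease along the flow. Volume arguments have been used in continuous time, both for statements about almost every initial point [15, 17] and to exclude asymptotic stability of mixed equilibria [7]. They do not apply directly to (1). In an urn scheme, for instance, $X^t$ takes finitely many values, so there is no density to transport.

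Here we *prove a Liouville theorem for the procedure itself, valid for every initial approximation*.

Fix an open set $U\subset\mathbf R^m$ and a number $\beta\in(0,1]$. Let $\Omega_U$ be the event that $X^t$ eventually stays in some compact subset of $U$. Our hypotheses are as follows.

**A1.** $\gamma_t>0$, $\ 0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le c_0$ for a constant $c_0$, and $\sum\gamma_t^{1+\beta}<\infty$.

**A2.** $g$ is $C^1$ on $U$, and its Jacobian matrix $J$ is locally $\beta$-Hölder.

**A3.** $\sup_t\mathbf E(\|Z^t\|^{2+2\beta}|\mathcal F_t)<\infty$ almost surely on $\Omega_U$.

**A4.** There is a locally $\beta$-Hölder function $\Gamma$ on $U$, whose values are positive definite matrices, such that almost surely on $\Omega_U$
$$\sum_t\|W^t\|^2<\infty,\qquad \sum_t\gamma_t\|S^t-\Gamma(X^t)\|^2<\infty .$$
The second sum starts once $X^t$ stays in $U$.

**A5.** There is a positive function $h\in C^1(U)$ with $\operatorname{div}(hg)\ge0$ on $U$.

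We shall show that under A1–A5 the limit distributions of $X^t$ on $\Omega_U$ are absolutely continuous.

Some comments on the hypotheses are in order. A1 implies $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. It holds for $\gamma_t=a/t$ with any $\beta$, and for $\gamma_t=at^{-\alpha}$, $1/2<\alpha\le1$, with $\beta=1$. The first half of A4 is the usual condition on the bias [4, 14]. The second half is automatic when the covariance is a Hölder positive definite function of the state. The law of the noise may otherwise depend on the past in any way.

Our result does not contain the theorems on unstable roots. Those allow negative divergence and ask less of the covariance. In return, we assume no instability, and the unattainable set need be neither a point nor a manifold.

The proof combines three familiar devices: the link between entropy and divergence [16], regularization with a commutator estimate [6], and Slepian's square-root interpolation. The main point is to smooth the law of $X^t$ at a small multiple of the scale $\sqrt{\gamma_t}$. At this scale the dissipation caused by the noise absorbs the commutator, and what remains is summable.

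## 2 Absolute continuity of limit distributions

**Theorem 1.** *Let A1–A5 hold. For every $\varepsilon>0$ there are $\eta>0$ and $t_1$ such that*
$$P(\Omega_U\cap\{X^t\in N\})\le\varepsilon \tag{4}$$
*for all $t\ge t_1$ and all Borel sets $N$ whose $\sqrt{\gamma_t}$-neighborhood has volume at most $\eta$. Consequently:*

*(a) every weak limit point of the measures $P(\Omega_U\cap\{X^t\in\cdot\})$ is absolutely continuous;*

*(b) $P\{\operatorname{dist}(X^t,N)\to0\}=0$ for every compact $N\subset U$ of zero volume.*

**Proof.** *Step 1: localization.* Put $e_t=\|S^t-\Gamma(X^t)\|$. Fix a compact $K\subset U$, a number $B$ and an integer $t_0$. For $t\ge t_0$, let $D_t\in\mathcal F_t$ be the event that

- $X^i\in K$ and $\mathbf E(\|Z^i\|^{2+2\beta}|\mathcal F_i)\le B$ for $t_0\le i\le t$;
- $\sum_{i=t_0}^t(\|W^i\|^2+\gamma_ie_i^2)\le B$;
- $\|Z^i\|\le\gamma_i^{-1/2}$ for $t_0\le i<t$.

These events decrease to an event $D_\infty$. By A1, A3 and the conditional Borel–Cantelli lemma, almost surely on $\Omega_U$ we have $\|Z^i\|\le\gamma_i^{-1/2}$ for all large $i$. Hence $D_\infty$ increases to $\Omega_U$, up to a null set, as $K$, $B$ and $t_0$ increase.

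Choose them so that $P(\Omega_U\setminus D_\infty)\le\varepsilon/2$. We may assume $P(D_\infty)>0$, and we may enlarge $t_0$ further. The numbers
$$b_t=\gamma_t^{1+\beta}+\mathbf E\big[1_{D_t}(\|W^t\|^2+\gamma_te_t^2)\big]$$
satisfy $\sum b_t<\infty$.

Let $K'\subset U$ be a compact neighborhood of $K$. Take a smooth cutoff $\chi$, with values in $[0,1]$ and compact support in $U$, equal to 1 near $K'$. Replace $g,\Gamma,h$ by $\chi g$, $\chi\Gamma+(1-\chi)\mathrm{Id}$ and $\chi h+1-\chi$. Then:

- $g,J,\Gamma,h,1/h,\nabla h$ are bounded on $\mathbf R^m$;
- $J$ and $\Gamma$ are globally $\beta$-Hölder, and $\Gamma\ge\ell\,\mathrm{Id}$ for some $\ell>0$;
- $\operatorname{div}(hg)$ is bounded, and is nonnegative on $K'$.

Fix $\kappa\in(0,1]$ with
$$\kappa\,(\sup\|J\|+c_0/2)\le\ell/4. \tag{5}$$
Below, $C$ and $c$ denote positive constants that do not depend on $t$, $s$ or $y$.

Let $\rho^t$ be the convolution of the measure $P(D_t\cap\{X^t\in\cdot\})$ with the normal density of covariance $\kappa\gamma_t\mathrm{Id}$. Define
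$$\Phi(u)=(1+u)\log(1+u)-u,\qquad H(\rho)=\int\Phi(\rho/h)\,h\,dy .$$
We shall prove that
$$H(\rho^{t+1})\le H(\rho^t)+Cb_t. \tag{6}$$

*Step 2: interpolation.* Fix $t$. Write $\gamma=\gamma_t$, $X=X^t$ and $\mathbf E_D[\cdot]=\mathbf E[1_{D_t}\cdot]$. Put
$$\tilde Z=Z^t1_{\{\|Z^t\|\le\gamma^{-1/2}\}},\qquad \zeta=\tilde Z-\mathbf E(\tilde Z|\mathcal F_t),\qquad w=W^t+\mathbf E(\tilde Z|\mathcal F_t),$$
and $\tilde S=\mathbf E(\zeta\zeta^{\mathsf T}|\mathcal F_t)$. Then $\|\zeta\|\le2\gamma^{-1/2}$. On $D_t$ the moment bound gives
$$\|w-W^t\|\le C\gamma^{1/2+\beta},\qquad\|\tilde S-S^t\|\le C\gamma^\beta,\qquad\mathbf E(\|\zeta\|^3|\mathcal F_t)\le C\gamma^{(\beta-1)/2}. \tag{7}$$
The last estimate follows from the Cauchy–Schwarz inequality and $\mathbf E(\|\tilde Z\|^4|\mathcal F_t)\le B\gamma^{\beta-1}$. Also, $w$ and $\tilde S$ are bounded on $D_t$.

For $0\le s\le1$ set
$$x_s^\circ=X+s\gamma\,(g(X)+w),\qquad x_s=x_s^\circ+\sqrt s\,\gamma\zeta,\qquad\delta^2=\kappa\,[(1-s)\gamma_t+s\gamma_{t+1}].$$
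The point $x_s^\circ$ is $\mathcal F_t$-measurable, and $\|x_s-x_s^\circ\|\le2\sqrt\gamma$. By A1, $\kappa\gamma/2\le\delta^2\le\kappa\gamma$ for large $t_0$, and $d=\partial_s\delta^2$ satisfies $|d|\le\kappa c_0\gamma^2$.

Let $\varphi$ be the centered normal density of covariance $\delta^2\mathrm{Id}$, and put
$$\rho_s(y)=\mathbf E_D\,\varphi(y-x_s).$$
Then $\rho_0=\rho^t$. On $D_{t+1}$ we have $x_1=X^{t+1}$, so $\rho_1\ge\rho^{t+1}$. Since $\Phi$ increases, it suffices to show that $\frac{d}{ds}H(\rho_s)\le Cb_t$ for $0<s<1$.

Differentiation gives $\partial_s\rho_s=-\operatorname{div}Q$, where
$$Q=\mathbf E_D\Big[\Big(\gamma g(X)+\gamma w+\frac{\gamma\zeta}{2\sqrt s}\Big)\varphi(y-x_s)\Big]-\frac d2\nabla\rho_s. \tag{8}$$

*Step 3: the flux.* Put $G=(y-x_s)/\delta$. Write $O^*(a)$ for a quantity bounded in norm by $Ca\,e^{C\|G\|}\varphi(y-x_s)$. The explicit form of $\varphi$ shows that
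$$\nabla^k\varphi(y-x_s+z)=O^*(\gamma^{-k/2})\qquad\text{for }\|z\|\le2\sqrt\gamma,\ \ k=0,1,2. \tag{9}$$

For the drift term in (8) we use
$$g(X)=g(y)-J(y)(y-x_s)+O\big(\|y-x_s\|^{1+\beta}+\gamma(1+\|\zeta\|)\big)$$
and the identity $z\varphi(z)=-\delta^2\nabla\varphi(z)$. They yield
$$\gamma\,\mathbf E_D[g(X)\varphi(y-x_s)]=\gamma g\rho_s+\gamma\delta^2J\nabla\rho_s+\mathbf E_D\,O^*\big(\gamma^{(3+\beta)/2}+\gamma^2\|\zeta\|\big).$$

For the noise term, Taylor's formula and (9) give
$$\varphi(y-x_s)=\varphi(y-x_s^\circ)-\sqrt s\,\gamma\,\langle\zeta,\nabla\varphi(y-x_s^\circ)\rangle+O^*(s\gamma\|\zeta\|^2).$$
Since $\zeta$ is conditionally centered,
$$\mathbf E_D\Big[\frac{\gamma\zeta}{2\sqrt s}\varphi(y-x_s)\Big]=-\frac{\gamma^2}2\mathbf E_D[\tilde S\,\nabla\varphi(y-x_s^\circ)]+\mathbf E_D\,O^*(\gamma^2\|\zeta\|^3).$$
By (9), $\nabla\varphi(y-x_s^\circ)=\nabla\varphi(y-x_s)+O^*(\|\zeta\|)$. Moreover $\|y-X\|\le C\sqrt\gamma\,(1+\|G\|)$, so (7) and the Hölder property give
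$$\|\tilde S-\Gamma(y)\|\le e_t+C\gamma^{\beta/2}(1+\|G\|).$$

Collecting the terms, we obtain
$$Q=\gamma g\rho_s-M\nabla\rho_s+R,\qquad M(y)=\frac{\gamma^2}2\Gamma(y)-\gamma\delta^2J(y)+\frac d2\,\mathrm{Id}, \tag{10}$$
where $R=\mathbf E_D\,O^*(r)$ and
$$r=\gamma\|w\|+\gamma^{3/2}e_t+\gamma^{(3+\beta)/2}+\gamma^2\|\zeta\|^3 .$$
By (5), $\langle Mv,v\rangle\ge\frac\ell4\gamma^2\|v\|^2$ for all $v$. Also $\|M\|\le C\gamma^2$.

Since $\|x_s-x_s^\circ\|\le2\sqrt\gamma$, the weight $e^{C\|G\|}\varphi(y-x_s)$ is bounded by a weight of the same form centered at $x_s^\circ$, and conversely, at the cost of larger constants. We may therefore pass to $x_s^\circ$, replace $r$ by $\mathbf E(r|\mathcal F_t)$, and return to $x_s$. In view of (7), this gives
$$R=\mathbf E_D\,O^*(\bar r),\qquad\bar r=\gamma\|W^t\|+\gamma^{3/2}e_t+\gamma^{(3+\beta)/2}.$$
The Cauchy–Schwarz inequality yields
$$\|R(y)\|^2\le C\rho_s(y)\,\mathbf E_D\big[\bar r^2e^{2C\|G\|}\varphi(y-x_s)\big].$$
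The integral of $e^{2C\|G\|}\varphi(y-x_s)$ over $y$ is a constant. Hence
$$\int\frac{\|R\|^2}{\rho_s}\,dy\le C\,\mathbf E_D\,\bar r^2\le C\gamma^2b_t. \tag{11}$$

*Step 4: the entropy.* Put $u=\rho_s/h$. The points $x_s$ are bounded on $D_t$, so $\rho_s$, $Q$ and their derivatives have Gaussian tails. We may thus integrate by parts:
$$\frac d{ds}H(\rho_s)=\int\Phi''(u)\langle\nabla u,Q\rangle\,dy,\qquad\Phi''(u)=\frac1{1+u}.$$

Let $\Psi(u)=u-\log(1+u)$, so that $\Psi'=u\Phi''$ and $0\le\Psi(u)\le u$. The first term of (10) contributes
$$\gamma\int\langle\nabla\Psi(u),hg\rangle\,dy=-\gamma\int\Psi(u)\operatorname{div}(hg)\,dy\le C\gamma\int_{\mathbf R^m\setminus K'}\rho_s\,dy\le C\gamma^2 .$$
The first inequality is where A5 is used. The second is Chebyshev's inequality, since for large $t_0$ the points $x_s$ keep a fixed distance from the complement of $K'$.

The other two terms of (10) equal $-hM\nabla u+R'$, where $R'=R-\rho_sM\nabla\log h$. Using $\Phi''(u)\le h/\rho_s$ and (11), we bound their contribution by
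$$\int\Phi''(u)\big(-c\gamma^2\|\nabla u\|^2+\|\nabla u\|\,\|R'\|\big)dy\le\frac C{\gamma^2}\int\frac{\|R'\|^2}{\rho_s}\,dy\le C(b_t+\gamma^2).$$
As $\gamma^2\le b_t$, this proves (6). Therefore $H^*=\sup_tH(\rho^t)<\infty$.

*Step 5: conclusion.* Let $N'$ be the $\sqrt{\gamma_t}$-neighborhood of $N$. Since $\kappa\le1$ and $u/\Phi(u)$ decreases, for every $\lambda>0$
$$c\,P(D_t\cap\{X^t\in N\})\le\int_{N'}\rho^t\,dy\le\lambda\sup h\cdot\operatorname{vol}N'+\frac{\lambda}{\Phi(\lambda)}H^* .$$
Choosing $\lambda$ large and then $\eta$ small, we get (4).

A compact set $N$ of zero volume has a compact neighborhood $N''$ of volume less than $\eta$. For all large $t$, (4) applies to $N''$. Every weak limit point therefore gives $N$ mass at most $\varepsilon$, which proves (a) by inner regularity.

If $N\subset U$ and $\operatorname{dist}(X^t,N)\to0$, then $\Omega_U$ occurs and $X^t\in N''$ eventually. Fatou's lemma gives (b). ∎

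**Example (reinforcement learning).** Take a finite game with any number of players and payoffs $0<\pi_k\le1$. At time $t$ the players independently draw actions $a_k$ from their mixed strategies $X^t_k$. They update by the rule studied in [3], here with decreasing steps:
$$X_k^{t+1}=X_k^t+\gamma_t\,\pi_k(a)\,(\mathbf e_{a_k}-X_k^t).$$
Here $\mathbf e_{a_k}$ is the vertex corresponding to $a_k$. Assume that $\gamma_1<1$ and that A1 holds with $\beta=1$. Let $U$ be the interior of the product of the strategy simplices, in affine coordinates.

Equation (2) is the replicator system
$$\dot x_{ki}=x_{ki}\,[\pi_k(i,x_{-k})-\pi_k(x)].$$
The derivative of $\log(x_{ki}/x_{k1})$ does not depend on $x_k$. So the flow preserves volume in these logarithmic coordinates, and (3) vanishes for $h=1/\prod x_{ki}$.

The noise is bounded, $W^t=0$, and the covariance is a polynomial $\Gamma(x)$. To see that it is positive definite at $x\in U$, represent a nonzero linear functional by functions $f_k$ of the actions with $\sum_ix_{ki}f_k(i)=0$. Its value on the increment is $\gamma_t\sum_k\pi_k(a)f_k(a_k)$. This is positive when each $a_k$ maximizes $f_k$, and negative when each minimizes it. So its variance is positive, and Theorem 1 applies.

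If some player's payoff depends on that player's own action, the polynomial $g$ is not identically zero. Its roots in $U$ then form a countable union of compact sets of zero volume. Hence *in every such game the probability of convergence to a completely mixed equilibrium is zero*. No genericity or linear instability is required; compare [9, 12].

## 3 Limit sets and time averages

Suppose now that $\operatorname{div}(hg)=0$ on $U$. Let $I$ be a proper $C^2$ map of $U$ onto an open set $V\subset\mathbf R^k$, $1\le k<m$. Assume that its derivative $I'$ has rank $k$ everywhere and that $I'g=0$. The levels of $I$ are then compact and invariant, so (2) defines a flow $\Theta_s$ on $U$.

Let $\mu_v$ be the probability measure on $I^{-1}(v)$ whose density with respect to surface measure is proportional to $h/\sqrt{\det(I'I'^{\mathsf T})}$. By the coarea formula, these are the conditional measures of $h\,dx$ given $I$. They are invariant, depend weakly continuously on $v$, and have the whole level as support. Put
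$$\tau_t=\sum_{i\le t}\gamma_i,\qquad\nu_t(f)=\tau_t^{-1}\sum_{i\le t}\gamma_if(X^i).$$

**Theorem 2.** *Let A1–A5 hold with $\operatorname{div}(hg)=0$, and let $I$ be as above.*

*(a) Almost surely on $\Omega_U$, $I(X^t)$ converges to a point $v^*\in V$. The measure $P(\Omega_U\cap\{v^*\in\cdot\})$ is absolutely continuous.*

*(b) Suppose that $\mu_v$ is ergodic for almost every $v$. Then $\nu_t(f)\to\mu_{v^*}(f)$ in probability on $\Omega_U$ for every bounded continuous $f$. Almost surely on $\Omega_U$, the limit set of $X^t$ is the whole level $I^{-1}(v^*)$.*

**Proof.** It suffices to work on the event $\Omega_K$ that $X^t$ eventually stays in a fixed compact $K\subset U$. By A1, A3, A4 and the martingale convergence theorem, the series
$$\sum\gamma_t\|W^t\|,\qquad\sum\gamma_t^2\|Z^t\|^2,\qquad\sum\gamma_tZ^t,\qquad\sum\gamma_t1_{\{X^t\in K\}}I'(X^t)Z^t$$
converge almost surely on $\Omega_K$. Since $I'g=0$, for large $t$ we have
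$$I(X^{t+1})-I(X^t)=\gamma_tI'(X^t)(W^t+Z^t)+O\big(\gamma_t^2(1+\|Z^t\|^2)\big).$$
So $I(X^t)$ converges.

If $A\subset V$ is a compact null set, then $I^{-1}(A)$ is compact and has zero volume. On the event $v^*\in A$ the procedure approaches it. Theorem 1(b) and inner regularity give (a).

For (b), put $f_T(x)=T^{-1}\int_0^Tf(\Theta_sx)\,ds$ on $U$, and $f_T=0$ elsewhere. Let $X(\cdot)$ be the piecewise constant interpolation of $X^t$ in the time $\tau_t$. Since $\sum\gamma_t(W^t+Z^t)$ converges, the standard approximation result [1, Proposition 4.1] gives
$$\lim_{\tau\to\infty}\ \sup_{0\le s\le T}\|X(\tau+s)-\Theta_sX(\tau)\|=0$$
almost surely on $\Omega_K$, for each $T$. Averaging over $s$ and $\tau$, we get
$$\nu_t(f)-\nu_t(f_T)\to0\quad\text{almost surely on }\Omega_K. \tag{12}$$

The function $F(x)=\mu_{I(x)}(f)$ is continuous on $U$. By Birkhoff's theorem and the coarea formula, $f_T\to F$ almost everywhere in $U$. Thus, for each $\varepsilon>0$, the volume of the compact set
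$$N_T=\{x\in K:|f_T(x)-F(x)|\ge\varepsilon\}$$
tends to zero as $T\to\infty$.

Fix $T$ so large that (4) applies to $N_T$ for all large $t$. Since $F(X^t)\to\mu_{v^*}(f)$,
$$\limsup_{t\to\infty}\mathbf E\big[1_{\Omega_K}|f_T(X^t)-\mu_{v^*}(f)|\big]\le\varepsilon\,(1+2\sup|f|).$$
Averaging over $t$ and using (12), we obtain the same bound with $\nu_t(f)$ in place of $f_T(X^t)$. As $\varepsilon$ is arbitrary, convergence in probability follows.

Along a subsequence, this convergence is almost sure for a countable dense family of compactly supported $f$. Hence the limit set contains the support $I^{-1}(v^*)$ of $\mu_{v^*}$. The opposite inclusion follows from (a). ∎

For instance, let the levels be tori carrying linear flows that are nonresonant for almost every $v$. The procedure then selects a nonresonant torus, even if the resonant ones are dense. If the levels carry ergodic Anosov flows, each contains infinitely many cycles, yet the limit set is an entire level.

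## 4 Exactness of the conditions on the noise

Both conditions in A4 are exact already for $m=1$, $g=0$ and $\gamma_t=1/t$. Let $\xi^t$ be independent standard normal variables, and let $\varepsilon_t\in(0,1]$ be nonincreasing. Consider the Markov procedures
$$X^{t+1}=X^t+t^{-1}[W^t(X^t)+\sigma_t(X^t)\xi^t],\qquad X^1=0,$$
with Borel coefficients from one of two classes:

(i) $\sigma_t=1$ and $|W^t|\le\varepsilon_t/\sqrt t$;

(ii) $W^t=0$, $\sigma_t>0$ and $|\sigma_t^2-1|\le\varepsilon_t$.

Each such procedure converges almost surely to a limit $X^\infty$, and $\mathbf E|X^\infty-X^t|\le Ct^{-1/2}$.

**Theorem 3.** *If $\sum\varepsilon_t^2/t<\infty$, then $X^\infty$ has a density for every procedure in either class. If $\sum\varepsilon_t^2/t=\infty$, each class contains a procedure for which $X^\infty$ has a singular distribution.*

The threshold resembles those for Riesz products [18] and for nearly symmetric singular measures [5]. We borrow the use of lacunary series from the former.

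**Proof.** The first assertion is Theorem 1(a), with $U=\mathbf R$ and $h=\Gamma=1$.

For the second we may assume $\varepsilon_t\to0$; otherwise divide $\varepsilon_t$ by $\sqrt{\log(t+2)}$. Let $q\ge4$ be a large integer, and set $\lambda_j=q^j$ and $t_j=q^{2j}$. By monotonicity, $\epsilon_j=\varepsilon_{3t_j}$ satisfies $\sum\epsilon_j^2=\infty$. Put
$$a_j=\max_{k\le j}\ 2^{k-j}\,\frac{\epsilon_k}{\epsilon_1^2+\dots+\epsilon_k^2}.$$
The Abel–Dini theorem and the definition give
$$\sum a_j^2<\infty,\qquad\sum a_j\epsilon_j=\infty,\qquad a_j/2\le a_{j+1}\le a_j. \tag{13}$$
Define
$$u(v,x)=\sum_{j\ge1}a_je^{-\lambda_j^2v/2}\cos\lambda_jx,\qquad v_t=\sum_{i\ge t}i^{-2}\in[1/t,\,2/t].$$
Then $u_v=u_{xx}/2$, and
$$\mathbf E[u(v_{t+1},X^{t+1})\,|\,X^t=x]=u\big(v_t+(\sigma_t^2-1)t^{-2},\ x+W^t/t\big).$$

Put
$$\Delta_t(x)=\begin{cases}u(v_t,x+\varepsilon_tt^{-3/2})-u(v_t,x)&\text{in class (i)},\\ u(v_t+\varepsilon_tt^{-2},x)-u(v_t,x)&\text{in class (ii)}.\end{cases}$$
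Where $\Delta_t(x)>0$, take $W^t=\varepsilon_t/\sqrt t$ in class (i) and $\sigma_t^2=1+\varepsilon_t$ in class (ii). Elsewhere take $W^t=0$ and $\sigma_t=1$. Then
$$u(v_t,X^t)=u(v_1,0)+\sum_{i<t}\Delta_i^+(X^i)+Y_t, \tag{14}$$
where $Y_t$ is a martingale.

By (13),
$$\sup_x|u_x(v_t,x)|\le Ca_j\lambda_j\qquad\text{for }t_j\le t<t_{j+1}. \tag{15}$$
The variances of the increments of $Y_t$ therefore sum to at most $C+C\sum a_j^2$. So $Y_t$ converges almost surely.

Next let $2t_j\le t<3t_j$ and $v_t\le v\le v_t+t^{-2}$. Then $1/3\le\lambda_j^2v\le3/2$. By (13), the terms with index other than $j$ contribute $o(1)\,a_j\lambda_j$ to $u_x$ and $o(1)\,a_j\lambda_j^2$ to $u_{xx}$. Here $o(1)\to0$ as $q\to\infty$, uniformly in $j$. On the arc $[7\pi/6,4\pi/3]$ both sine and cosine are at most $-1/2$. Hence we can fix $q$ so that
$$u_x\ge a_j\lambda_j/5,\qquad u_{xx}\ge a_j\lambda_j^2/5$$
whenever $\lambda_jx$ lies in this arc modulo $2\pi$.

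Let $A$ be the middle third of the arc. For large $j$ it follows, in both classes, that
$$\Delta_t(x)\ge c\,a_j\epsilon_j/t_j\qquad\text{if }\lambda_jx\in A\pmod{2\pi}.$$

Given $\mathcal F_{t_j}$, the variable $\lambda_j(X^t-X^{t_j})$ is a centered normal variable with variance in $[1/2,2]$, plus an error of conditional $L^2$ norm $O(\varepsilon_{t_j})$. Let $n_j$ be the fraction of times $t\in[2t_j,3t_j)$ at which $\lambda_jX^t\in A$ modulo $2\pi$. Then $\mathbf E(n_j|\mathcal F_{t_j})\ge c>0$ for large $j$.

By (13) and Lévy's conditional Borel–Cantelli lemma for bounded nonnegative terms, $\sum a_j\epsilon_jn_j=\infty$ almost surely. Now (14) shows that $u(v_t,X^t)\to+\infty$ almost surely.

Finally, let $p_j(x)=\sum_{k\le j}a_k\cos\lambda_kx$. The difference $u(v_{t_j},x)-p_j(x)$ is bounded uniformly in $j$ and $x$. By (15),
$$\mathbf E\,|u(v_{t_j},X^{t_j})-u(v_{t_j},X^\infty)|\le C .$$
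Hence $p_j(X^\infty)\to\infty$ in probability, and almost surely along a subsequence. But $\int_0^{2\pi}p_j^2\,dx\le\pi\sum a_k^2$. By Fatou's lemma and periodicity, the set where that subsequence tends to infinity has Lebesgue measure zero. This set carries the distribution of $X^\infty$. ∎

## 5 Conclusions

Dulac's function gives an unattainability criterion in every dimension, including for non-Markov procedures. Under A1–A5, zero volume takes the place of linear instability.

Three questions are left open. The first is whether the time averages in Theorem 2 converge with probability one. The second concerns degenerate noise, which reaches the remaining directions only through the drift; our proof uses the positivity of $\Gamma$ in (5). The third is whether A4 remains exact for step-sizes that decrease more slowly than $1/t$.
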